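# AVERAGING OVER THE SCHEDULE: AN ELEMENTARY PROOF OF THE SAMESHOCK CERTIFICATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The SameShock audit selects a mixture of stress tests and certifies both its intervention law and its increase in failure risk. The guarantee assumes one shock, a finite library frozen before the audit, and independent episodes in samples of fixed size. Its existing proof uses the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality with Massart's sharp constant. We prove the same theorem without that inequality. The reference error is an average over the shock schedule, so one application of convexity gives exactly the required radius. Candidate and reference radii then follow from the same exponential-moment calculation. The estimators, constants, linear program and confidence level are unchanged, and every confidence bound is derived in full. The argument also removes the assumption that inactivity is absorbing.

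## 1 INTRODUCTION

Suppose that a shock is scheduled uniformly over sixteen slots, independently of the system's state. An auditor estimates the probability that the system is active at each slot. The total-variation error in the joint law of time and activity is then the average of sixteen absolute errors. One can bound this average by the largest error, but a sharp bound for the largest error is a harder problem than the one posed.

The main theorem of SameShock (Anonymous, 2026, Theorem 2) is proved through that harder problem. Its authors use absorbing inactivity to identify the activity probabilities with a survival function. They then bound the largest error by the sharp DKW inequality. The constant matters because it enters the linear program that selects the tester. This is the only step of their proof that goes beyond elementary probability.

We keep the average. If $q$ is the schedule and $\Delta_t$ is the error at slot $t$, convexity gives

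$$e^{\lambda\sum_t q_t|\Delta_t|}\le\sum_t q_t\big(e^{\lambda\Delta_t}+e^{-\lambda\Delta_t}\big),\qquad\lambda>0.$$

Each term on the right involves one sample mean, and the coefficients sum to two. This is the constant that the audit requires.

The observation has two consequences. First, it gives a complete proof of the certificate with no maximal inequality for empirical distributions. Second, dependence between slots plays no role, so the sharper reference radius remains valid for systems that can become active again. Section 4 states the results and Appendix A proves them.

## 2 RELATED WORK

**The audit.** The model, estimators, linear program and validity theorem are due to Anonymous (2026), whose proof is the only one we know. We retain their coupling with a nominal path, their use of cell subsets for the candidates, and their final triangle inequality. We prove each of these steps below. Subset bounds for empirical laws appear in Weissman et al. (2003), and the risk intervals are those of Clopper & Pearson (1934).

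**Sharp DKW inequalities.** Massart (1990) found the optimal constant in the inequality of Dvoretzky et al. (1956). Reeve (2024) gave a much shorter proof using a reverse martingale, Doob's inequality and a saddle-point lemma. Le Boudec (2026) reports a further simplification. Substituting either proof shortens the full derivation of the certificate, but leaves a sharp uniform bound to be established. Our argument removes that step, so the comparison in Section 5 does not depend on how DKW is proved.

**Averaging exponential moments.** Applying Jensen's inequality to a mixture of dependent sample means goes back to Hoeffding (1963, Section 5). The same device underlies PAC-Bayes bounds. In fact, the reference radius also follows from Catoni's bound, as presented by Alquier (2024, Section 2.1), by taking a prior on slots and signs and paying $\log 2$ to choose the signs. We therefore claim no new concentration principle. The contribution is to show that this elementary device suffices for the SameShock theorem with its exact constants. Our derivation of Hoeffding's lemma is the standard one (Boucheron et al., 2013, Chapter 2).

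## 3 THE INTERVENTION MODEL

We use the setting of Anonymous (2026). The controller, initial distribution, horizon and shock are fixed. Each episode schedules one shock at a time $\tau$ in a finite set $\mathcal T$ and follows the nominal dynamics until that shock acts. Let $X$ denote a nominal trajectory. The activity indicator $A_t\in\{0,1\}$ is a function of the history just before a possible shock at $t$. We do not require it to be monotone in $t$.

The library consists of rules $0,1,\dots,K$. The reference, rule $0$, draws $\tau$ from a fixed law $q$ independently of the trajectory. A candidate $j\ge1$ that has not yet stopped does so at slot $t$ with probability $h_j(t,X_{\le t})$, using a fresh coin. This probability equals one at the last slot.

Under rule $j$, let $R_j$ be the failure probability and let $p_j$ be the law of $(\tau,A_\tau)$ on the $m=2|\mathcal T|$ cells. For probability vectors on these cells,

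$$\mathrm{TV}(p,p')=\tfrac12\|p-p'\|_1=\max_D\,[p(D)-p'(D)],$$

where $D$ ranges over sets of cells. The maximum is attained at $D=\{c:p(c)>p'(c)\}$.

A *mixture* is a vector $w\in[0,\infty)^K$ with $\sum_jw_j\le1$. A fresh episode follows candidate $j$ throughout with probability $w_j$, and otherwise follows the reference. Its law and risk therefore satisfy

$$p_w-p_0=\sum_{j=1}^Kw_j(p_j-p_0),\qquad R_w-R_0=\sum_{j=1}^Kw_j(R_j-R_0).\tag{1}$$

## 4 AUDITING WITH ONE EXPONENTIAL-MOMENT BOUND

The library, positive sample sizes, tolerance $\epsilon\ge0$ and error level $\delta\in(0,1)$ are fixed before the audit data are drawn. All probabilities are conditional on these choices and on the controller. Put $\delta_e=\delta/[2(K+1)]$.

### 4.1 BOUNDING THE CANDIDATE AND REFERENCE ERRORS

For a nominal trajectory $X$, define

$$\begin{aligned}
Z_0(t,a;X)&=\mathbf 1\{A_t=a\}\,q_t,\\
Z_j(t,a;X)&=\mathbf 1\{A_t=a\}\,h_j(t,X_{\le t})\prod_{u\in\mathcal T:\,u<t}\big(1-h_j(u,X_{\le u})\big),\qquad j\ge1.
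\end{aligned}\tag{2}$$

Let $\widehat p_j$ be the average of $Z_j$ over $n$ independent nominal trajectories, which may be shared by all rules. The two SameShock radii (Equations 4 and 5 of that paper) can be written together as

$$r_j=\min\left\{1,\sqrt{\frac{\log(M_j/\delta_e)}{2n}}\right\},\qquad M_0=2,\quad M_j=2^m\ \ (j\ge1).\tag{3}$$

**Proposition 1 (Law radii).** *In the model of Section 3, with $n$ independent nominal trajectories,*

$$\mathbb P\{\mathrm{TV}(\widehat p_j,p_j)>r_j\}\le\delta_e,\qquad j=0,\dots,K.$$

The proof bounds the exponential of each error by a weighted sum of exponentials of centered sample means (Appendix A.1). The constant $M_j$ is the total weight in that sum.

### 4.2 CERTIFYING THE SELECTED MIXTURE

For each rule, let $k_j$ count the failures in $N_j$ independent intervention episodes. Set $\ell_N(0)=0$. For $1\le k\le N$, let $\ell_N(k)$ be the $\delta_e/2$ quantile of $\mathrm{Beta}(k,N-k+1)$. The Clopper–Pearson limits are

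$$L_j=\ell_{N_j}(k_j),\qquad U_j=1-\ell_{N_j}(N_j-k_j).\tag{4}$$

These agree with the limits in SameShock because $x\mapsto1-x$ exchanges the two beta parameters. The audit computes

$$B(w)=\tfrac12\Big\|\sum_{j=1}^Kw_j(\widehat p_j-\widehat p_0)\Big\|_1+\sum_{j=1}^Kw_j(r_j+r_0),\qquad G(w)=\sum_{j=1}^Kw_j(L_j-U_0).$$

It returns a mixture $\widehat w$ maximizing $G$ subject to $B\le\epsilon$. A maximizer exists because the feasible set is compact and contains $0$.

**Theorem 2 (The SameShock certificate).** *For the single-shock model and frozen audit above, with probability at least $1-\delta$, every mixture $w$ simultaneously satisfies*

$$\mathrm{TV}(p_w,p_0)\le B(w),\qquad R_w-R_0\ge G(w).$$

*On the same event,*

$$\mathrm{TV}(p_{\widehat w},p_0)\le B(\widehat w)\le\epsilon,\qquad R_{\widehat w}-R_0\ge G(\widehat w)\ge0.$$

*These conclusions hold whether or not inactivity is absorbing.*

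The absorbing case is Theorem 2 of Anonymous (2026). Appendix A.2 proves coverage of the risk intervals, and Appendix A.3 completes the proof.

## 5 COMPARISON WITH THE EXISTING PROOF

**What is removed.** Table 1 lists the ingredients of both proofs. The existing proof already needs Hoeffding's inequality for the candidates, and that inequality rests on an exponential-moment bound. We reuse this bound for the reference. A single line, Equation 7, then replaces both the survival-function reduction and the entire proof of sharp DKW.

Table 1: Ingredients of the two proofs.

| Step | Anonymous (2026) | This paper |
|---|---|---|
| Unbiased law estimates | Nominal coupling | Same |
| Candidate radii | Hoeffding's inequality over cell subsets | Its exponential-moment form |
| Reference radius | Absorption, survival function and sharp DKW | Convexity in the same calculation |
| Risk intervals | Clopper–Pearson, cited | Same intervals, coverage proved |
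| Selection | Union bound and triangle inequality | Same |

**Why DKW is not implicit in the argument.** The uniform bound used by the existing proof is false under our hypotheses. Let the $A_t$ be independent fair bits at $d$ slots, and let $\Delta_t$ be the empirical activity frequency minus $1/2$. At each slot, all $n$ sampled bits agree with probability $2^{1-n}$. Hence

$$\mathbb P\Big\{\max_t|\Delta_t|=\tfrac12\Big\}=1-(1-2^{1-n})^d\longrightarrow1\qquad(d\to\infty).$$

For fixed $n$ with $r_0<1/2$, the largest error exceeds $r_0$ with probability tending to one. By Proposition 1, the schedule average exceeds $r_0$ with probability at most $\delta_e$ for every $d$.

**Nonabsorbing activity.** Without absorption, SameShock falls back on the candidate radius for the reference. Theorem 2 shows that this is unnecessary for the estimator in Equation 2. With sixteen slots, $K=4$, $\delta=0.05$ and $n=200{,}000$, the reference radius is about $0.0039$, compared with the fallback value of $0.0083$. The original benchmarks are absorbing, so their certificates are unchanged.

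## 6 DISCUSSION

The convexity step needs the schedule $q$ to be fixed before the audit, as SameShock already requires. It gives no simultaneous band for the activity curve, and the certificate does not use one. The constant $M_0=2$ applies to the integrated reference estimator in Equation 2. Audits that sample the reference time retain the generic radius (Appendix A.3). Multiple shocks and libraries fitted to the audit data remain outside the theorem.

## 7 CONCLUSION

For one shock, a frozen finite library and independent audit episodes, the SameShock certificate follows from Hoeffding's lemma, convexity and exact binomial intervals. Treating the reference error as an average preserves every constant while removing both the sharp DKW inequality and the absorption assumption.

## A COMPLETE PROOFS

### A.1 PROOF OF PROPOSITION 1

**Means.** Run rule $j$ along a nominal trajectory $X$, recording $(\tau,A_\tau)$ but withholding the shock. This pair is determined before the shock would act, so its law is still $p_j$. Its conditional law given $X$ is Equation 2. Thus $Z_j$ is a probability vector with mean $p_j$.

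**Hoeffding's lemma.** For a random variable $V\in[0,1]$, put $\psi(s)=\log\mathbb Ee^{s(V-\mathbb EV)}$. Then $\psi(0)=\psi'(0)=0$. Moreover, $\psi''(s)$ is the variance of $V$ under the law with density $e^{sV}/\mathbb Ee^{sV}$. This variance is at most $1/4$ because $|V-\frac12|\le\frac12$. Taylor's theorem gives $\psi(s)\le s^2/8$. If $\Delta$ is the average of $n$ independent copies of $V$ minus $\mathbb EV$, it follows that

$$\mathbb Ee^{\lambda\Delta}=e^{n\psi(\lambda/n)}\le e^{\lambda^2/(8n)}\qquad\text{for all }\lambda\in\mathbb R.\tag{5}$$

**Both radii.** Write $T_j=\mathrm{TV}(\widehat p_j,p_j)$ and let $\lambda>0$. For a candidate, bounding the maximum over the $2^m$ cell subsets by a sum gives

$$e^{\lambda T_j}\le\sum_De^{\lambda[\widehat p_j(D)-p_j(D)]}.\tag{6}$$

For the reference, let $\Delta_t$ be the sample mean of $A_t$ minus its expectation. The two cells at slot $t$ have errors $q_t\Delta_t$ and $-q_t\Delta_t$, so $T_0=\sum_tq_t|\Delta_t|$. By convexity,

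$$e^{\lambda T_0}\le\sum_tq_te^{\lambda|\Delta_t|}\le\sum_tq_t\big(e^{\lambda\Delta_t}+e^{-\lambda\Delta_t}\big).\tag{7}$$

Apply Equation 5 to each term, with $V=Z_j(D)$ in Equation 6 and $V=A_t$ in Equation 7. In both cases, $\mathbb Ee^{\lambda T_j}\le M_je^{\lambda^2/(8n)}$. Markov's inequality with $\lambda=4nr_j$ yields

$$\mathbb P\{T_j>r_j\}\le M_je^{\lambda^2/(8n)-\lambda r_j}=M_je^{-2nr_j^2}.$$

If $r_j<1$, the right side equals $\delta_e$ by Equation 3. If $r_j=1$, the event is empty. □

### A.2 COVERAGE OF THE RISK INTERVALS

We include the classical argument. Fix a rule and drop its index. Its binomial failure count can be represented as $k=\#\{i:\xi_i\le R\}$, where $\xi_1,\dots,\xi_N$ are independent and uniform on $[0,1]$.

Let $s$ be the least integer in $\{1,\dots,N\}$ with $\ell_N(s)>R$. If there is none, $L>R$ is impossible. Otherwise, since the order statistic $\xi_{(s)}$ has law $\mathrm{Beta}(s,N-s+1)$,

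$$\mathbb P\{L>R\}\le\mathbb P\{k\ge s\}=\mathbb P\{\xi_{(s)}\le R\}\le\mathbb P\{\xi_{(s)}\le\ell_N(s)\}=\delta_e/2.$$

Applying this bound to $N-k\sim\mathrm{Binomial}(N,1-R)$ gives $\mathbb P\{U<R\}\le\delta_e/2$. Hence $\mathbb P\{R\notin[L,U]\}\le\delta_e$. □

### A.3 PROOF OF THEOREM 2

By Appendices A.1 and A.2 and a union bound, with probability at least $1-2(K+1)\delta_e=1-\delta$,

$$T_j\le r_j\quad\text{and}\quad L_j\le R_j\le U_j\qquad\text{for all }j=0,\dots,K.$$

Fix an audit outcome in this event. For every mixture $w$, Equation 1 and the triangle inequality give

$$\mathrm{TV}(p_w,p_0)\le\tfrac12\Big\|\sum_{j=1}^Kw_j(\widehat p_j-\widehat p_0)\Big\|_1+\sum_{j=1}^Kw_j(T_j+T_0)\le B(w).$$

Equation 1 and $R_j-R_0\ge L_j-U_0$ also give $R_w-R_0\ge G(w)$. In particular, both bounds apply to $\widehat w$. Finally, $B(\widehat w)\le\epsilon$ by the constraint, and $G(\widehat w)\ge G(0)=0$ by optimality. □

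**Other audit variants.** Equation 6 uses only that $\widehat p_j$ averages independent copies of a probability vector with mean $p_j$. The proof therefore also covers SameShock's categorical, stop-draw and generic-reference audits, all of which take $M_0=2^m$. It covers candidates with additional independent internal randomness as well: take $Z_j$ to be the conditional law of $(\tau,A_\tau)$ given $X$ and whichever part of that randomness is sampled afresh with each trajectory.
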